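\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\ind{\mathbf{1}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title[Busy Periods and BRAVO for the Critical GI/G/$s$ Queue]{Busy Periods and BRAVO for the Critical GI/G/$s$ Queue with Finite or Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider critical first-come first-served GI/G/$s$ queues with finite means. Suppose that an inter-arrival time exceeds a service time with positive probability. With no further moment assumption, we prove that the number of cycles of the pooled single-server queue within one busy cycle has finite mean. It follows that the busy period tail is regularly varying with index $\rho-1\in(-1,0)$ if and only if the associated random walk satisfies Spitzer's condition with parameter $\rho$. Under finite variances, the exact asymptotics of Nazarathy and Palmowski extend from one server to any number.

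We also prove that finite second moments are necessary and sufficient for the variance of the number of departures by time $t$ to be $O(t)$. In that case the BRAVO formula (Balancing Reduces Asymptotic Variance of Outputs) holds for every $s$. More generally, we find the exact growth of this variance when the combined truncated variance of the input is regularly varying with index in $[0,1)$. For Pareto tails of index two, the BRAVO factor $1-2/\pi$ becomes $1-1/\pi$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the GI/G/$s$ queue at load one. With a single server, the busy period is governed by a ladder epoch of a random walk, and fluctuation theory applies directly (see \cite[Chapter X]{Asm}). With several servers there is no such representation. The heavy traffic limit is still that of one fast server \cite{IW}, but this limit cannot distinguish an empty system from one holding a few customers. It therefore does not determine the tail of the busy period. We determine that tail here, together with the growth of the variance of the output, under conditions that allow infinite variances.

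Customers are numbered $0,1,2,\ldots$ and are served in order of arrival by $s\ge1$ identical servers. Customer $n$ arrives at time $T_n:=\sum_{i<n}U_i$ and has service time $V_n$, and customer $0$ finds the system empty. Here $\{U_i\}$ and $\{V_i\}$ are independent sequences of i.i.d.\ copies of strictly positive random variables $U$ and $V$, which are not both constant. We write $Q(t)$ for the number of customers present at time $t$, $D(t)$ for the number of departures in $[0,t]$, and $B$ for the busy period, which ends when the whole system empties. Throughout, the queue is \emph{critical}:
\begin{equation}\label{critical}
\E U=\lambda^{-1}<\infty,\qquad \E V=\mu^{-1}<\infty,\qquad \lambda=s\mu .
\end{equation}
The squared coefficients of variation $c_a^2:=\lambda^2\Var U$ and $c_s^2:=\mu^2\Var V$ may be infinite. For the busy period, though not for the departures, we also assume
\begin{equation}\label{empty}
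\Prob(U>V)>0 .
\end{equation}
This condition is familiar from the stable case \cite{Whitt72}. It is automatic for $s=1$, and if it fails the system is never empty for a positive length of time.

Busy and idle periods of the critical single-server queue were studied through ladder variables in \cite{Prabhu}, and the M/G/1 busy period tail appears in \cite{Zwart}. The closest work to ours is that of Nazarathy and Palmowski. For $s=1$ and finite variances, they prove in \cite[Thm.~2.1]{NP} that
\begin{equation}\label{NPtail}
\Prob(B>x)\sim \E I\,\sqrt{\frac{2\lambda}{\pi(c_a^2+c_s^2)}}\;x^{-1/2},
\end{equation}
where $I$ is the idle period.

Our first contribution removes both restrictions. We use the classical comparison with the \emph{pooled} queue, in which one server of speed $s$ receives the same input. A busy cycle of the $s$-server queue consists of a random number $K$ of pooled cycles. The main step of the paper is to show that $\E K<\infty$ under \eqref{critical} and \eqref{empty} alone. This gives asymptotics for $\E[B\wedge x]$ in every such queue. It gives asymptotics for $\Prob(B>x)$ whenever the probability that the underlying walk is positive stays bounded away from zero. Under finite variances, \eqref{NPtail} holds for every $s$, with $I$ the idle time per server in a cycle.

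Our second contribution concerns the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs), which for an unlimited waiting room reads
\begin{equation}\label{bravo}
\lim_{t\to\infty}\frac{\Var D(t)}{\E D(t)}=(c_a^2+c_s^2)\Big(1-\frac2\pi\Big).
\end{equation}
This formula is due to Al Hanbali, Mandjes, Nazarathy and Whitt \cite{AMNW}. They proved it for one server under fourth moments and a condition on the busy period, and for several servers under technical conditions. In \cite[Thm.~3.1]{NP}, which addresses the single-server case of a conjecture in \cite{AMNW}, the assumptions are reduced to $2+\epsilon$ moments. That theorem is stated and proved for $s=1$.

We show that second moments suffice for every $s$, and that without them the ratio in \eqref{bravo} is unbounded. We also find what replaces \eqref{bravo} when the truncated variance of the input is regularly varying with index in $[0,1)$. The positive and negative terms of \eqref{bravo} then involve truncation at two different levels, so the reduction in variance can be weakened or lost.

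Section~\ref{sec:busy} treats the busy period and ends with some special cases. Section~\ref{sec:bravo} treats BRAVO and does not depend on Section~\ref{sec:busy}. We write $f\sim g$ when $f/g\to1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Karamata's theorems and the monotone density theorem are used as in \cite[Chapter 1]{BGT}.

\section{Busy Period}\label{sec:busy}

Let $\F_n:=\sigma(U_i,V_i:i<n)$ and
\[
\xi_i:=V_i-sU_i,\qquad S_n:=\sum_{i<n}\xi_i,\qquad w_n:=S_n-\min_{0\le i\le n}S_i .
\]
The walk $S$ is centred and non-degenerate, and $w_n$ is the work found by customer $n$ in the pooled queue. The zeros $0=\tau_0<\tau_1<\cdots$ of $w$ are the weak descending ladder epochs of $S$. We call them simply \emph{ladder epochs} and put $N:=\tau_1$.

Let $X_n$ be the total unfinished work of customers $0,\ldots,n-1$ at time $T_n$ in the $s$-server queue. Work is removed at rate at most $s$, so $X_n\ge w_n$. Hence the number of customers in the first busy period is
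\[
\nu:=\inf\{n\ge1:X_n=0\}=\tau_K,\qquad\text{where } K:=\inf\{k\ge1:X_{\tau_k}=0\}.
\]
The busy period $B$ is the time at which the last of the customers $0,\ldots,\nu-1$ departs. The idle time per server during the cycle $[0,T_\nu]$ is
\[
I:=-S_\nu/s .
\]
For $s=1$ we have $K=1$, and $B$ and $I$ are as in \cite{NP}. We write $x^-:=\max(-x,0)$.

\begin{theorem}\label{thm:busy}
Consider the GI/G/$s$ queue under \eqref{critical} and \eqref{empty}. Then $\kappa:=\E K$ is finite, and the following hold as $x\to\infty$.
\begin{enumerate}
\item[(i)] $\E[B\wedge x]\sim\kappa\lambda^{-1}\,\E[N\wedge\lambda x]$.
\item[(ii)] If $\liminf_n\Prob(S_n>0)>0$, then
\[
\Prob(B>x)\sim\kappa\,\Prob(N>\lambda x).
\]
\item[(iii)] Let $\rho\in(0,1)$. Then $\Prob(B>x)$ is regularly varying with index $\rho-1$ if and only if $\Prob(S_n>0)\to\rho$.
\item[(iv)] If $\E U^2<\infty$, then $\E I<\infty$. If in addition $\E S_n^-$ is regularly varying with index $\beta\in(0,1)$, then
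\[
\Prob(B>x)\sim\frac{\sin\pi\beta}{\pi}\,\frac{s\,\E I}{\E S^-_{\lfloor\lambda x\rfloor}} .
\]
In particular, \eqref{NPtail} holds for every $s$ when $\E U^2,\,\E V^2<\infty$.
\end{enumerate}
\end{theorem}

The difficulty is to show that little work typically remains in the $s$-server queue when the pooled queue empties. This takes three lemmas. The first collects two standard consequences of duality. For $x\ge0$ let
\[
h_-(x):=\sum_{k\ge0}\Prob(-S_{\tau_k}\le x),\qquad h_+(x):=\E\sum_{0\le n<N}\ind\{S_n\le x\}.
\]
By the duality lemma \cite[Section XII.2]{Feller}, $h_+$ is the renewal function of the strict ascending ladder heights. Likewise, $h_-(dx)$ is the expected occupation measure of $-S$ before its first entrance to $(-\infty,0)$. As renewal functions, $h_\pm$ are finite, non-decreasing and subadditive, so
\begin{equation}\label{subadd}
h_\pm(x)\le(1+x/y)\,h_\pm(y),\qquad x\ge0,\ y>0 .
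\end{equation}

\begin{lemma}\label{lem:ladder}
For all large $y$,
\[
h_-(y)\,\E[h_+(U);U>y]\le C\qquad\text{and}\qquad h_-(y)h_+(y)\,\Prob(V>y)\le C .
\]
\end{lemma}

\begin{proof}
Let $\chi_-:=-S_N$, and let $\chi_+$ be the first strict ascending ladder height. A renewal process has left $[0,y]$ once it has made a step larger than $y$. Hence $h_\pm(y)\Prob(\chi_\pm>y)\le1$. Decomposing according to the position before the last step,
\begin{align*}
\Prob(\chi_->y)&=\int_{[0,\infty)} h_+(dx)\,\Prob(x+\xi_0<-y)\ \ge\ \Prob(V\le y)\,\E[h_+(U/2);U>4y],\\
\Prob(\chi_+>y)&=\int_{[0,\infty)} h_-(dx)\,\Prob(\xi_0>x+y)\ \ge\ \Prob(sU\le y)\,h_-(y)\,\Prob(V>3y).
\end{align*}
Both claims now follow from \eqref{subadd}.
\end{proof}

In the next two lemmas $s\ge2$. While one server is held by a long job, the remaining $s-1$ servers are overloaded. To express this, note that $\E V/(s-1)>\E U$, and fix $v$ so large that
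\[
\eta_i:=\frac{V_i\wedge v}{s-1}\qquad\text{satisfies}\qquad\delta:=\E\eta_0-\E U>0 .
\]
The following pathwise statement shows that a large value of $X$ at a ladder epoch requires two things together. There must be a long service time, and after it a walk with drift $-\delta$ must rise.

\begin{lemma}\label{lem:path}
Suppose that $w_n=0<X_n$. Then there are $j<m\le n$ such that
\[
d:=X_n+\min_{j\le i\le m}S_i-S_n\ \ge X_n
\]
satisfies
\begin{equation}\label{witness}
V_j\ge\frac d{2s},\qquad V_j\ge\sum_{j\le i<m}\eta_i-v,\qquad\sum_{j\le i<m}(U_i-\eta_i)\ge\frac d{2s}-v .
\end{equation}
\end{lemma}

\begin{proof}
Let $m\le n$ be the last customer who finds at most $s-1$ earlier customers with unfinished work. All servers are busy throughout $[T_m,T_n)$, so $X_n=X_m+S_n-S_m$. For $i<m$, let $r_i$ be the unfinished work of customer $i$ at time $T_m$. At most $s-1$ of the $r_i$ are positive, and their sum is $X_m$.

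Put $d_i:=X_n+\min_{i\le k\le m}S_k-S_n$ for $i\le m$. This is non-decreasing in $i$. Since $w_n=0$, we have $0<X_n\le d_i\le d_m=X_m$. Let $j<m$ be the smallest index with $r_j\ge d_j/(2s)$. It exists because the largest $r_i$ is at least $X_m/(s-1)$. With $d=d_j$, the first inequality in \eqref{witness} holds, and minimality of $j$ gives $\sum_{i<j}r_i\le d/2$.

At time $T_m$ customer $j$ is in service, and has been for a time $z:=V_j-r_j$. Let $z':=\sum_{j<i<m}(V_i-r_i)$ be the service received so far by later customers. They started no earlier than $j$ and used the other $s-1$ servers, so $z'\le(s-1)z$. All but at most $s-1$ of the customers $j,\ldots,m-1$ have finished, and $j$ has not. Therefore
\[
z\ \ge\ \frac{z'}{s-1}\ \ge\ \sum_{j\le i<m}\eta_i-v ,
\]
which gives the second inequality. Finally,
\begin{align*}
d\le X_m-(S_m-S_j)&=\sum_{i<j}r_i+s\sum_{j\le i<m}U_i-(z+z')\\
&\le\frac d2+s\sum_{j\le i<m}(U_i-\eta_i)+sv ,
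\end{align*}
which gives the third.
\end{proof}

\begin{lemma}\label{lem:tight}
We have
\[
\lim_{M\to\infty}\ \sup_{k\ge1}\ \frac1k\sum_{l=1}^k\Prob(X_{\tau_l}>M)=0 .
\]
\end{lemma}

\begin{proof}
Put $\zeta_i:=U_i-\eta_i+\delta$, which has mean zero, and $\eps:=\frac12\min\{\delta,1/(2s)\}$. In this proof $y$ ranges over the powers of two, and $M$ is large.

\smallskip
\emph{Step 1: assigning a customer and a scale.}
For $j\ge0$, let $\sigma(j,y)$ be the least $m\in(j,j+2y]$ for which all of the following hold, with $\sigma(j,y):=\infty$ if there is none:
\begin{enumerate}
\item[(a)] $\min_{j\le i\le m}w_i\le2y$;
\item[(b)] $\sum_{j\le i<m}\zeta_i\ge\eps y$;
\item[(c)] either $V_j>\eps y$, or both $m\ge j+y$ and $\sum_{j\le i<j+y}\eta_i\le2\eps y$.
\end{enumerate}
This is a stopping time for $(\F_m)$. Let $R(j,y)$ be the number of ladder epochs $n\ge\sigma(j,y)$ with $S_n\ge\min_{i\le j+2y}S_i-2y$.

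Suppose that $w_n=0$ and $X_n>M$. Take $j,m,d$ from Lemma~\ref{lem:path}, and choose $y$ with $y\le\max\{d,m-j\}<2y$. Then $y>M/2$, so we may assume $\eps y\ge v$. Condition (a) holds because $w_i\le S_i-S_n$ for $i\le n$, and
\begin{equation}\label{depth}
\min_{j\le i\le m}S_i-S_n\le d<2y .
\end{equation}
Condition (b) holds because, by \eqref{witness},
\[
\sum_{j\le i<m}\zeta_i\ge\frac d{2s}+\delta(m-j)-v\ge2\eps y-v .
\]
If $V_j\le\eps y$, then $d\le2s\eps y<y$. In that case $m-j\ge y$ and $\sum_{j\le i<j+y}\eta_i\le V_j+v\le2\eps y$. So (c) holds too. Thus $\sigma(j,y)\le m\le n$, and by \eqref{depth} the epoch $n$ is counted in $R(j,y)$. We conclude that
\begin{equation}\label{count}
\sum_{l=1}^k\ind\{X_{\tau_l}>M\}\le\sum_{y>M/2}\ \sum_{j<\tau_k}R(j,y).
\end{equation}

\smallskip
\emph{Step 2: the number of epochs assigned to one pair.}
Write $\sigma=\sigma(j,y)$. We show that, on $\{\sigma<\infty\}$,
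\begin{equation}\label{Rbound}
\E[R(j,y)\mid\F_\sigma]\le C h_-(y).
\end{equation}
Let $\underline S:=\min_{i\le\sigma}S_i$ and $\theta_l:=\inf\{i\ge\sigma:S_i\le\underline S-ly\}$ for $l\ge0$. Let $R_l$ be the number of ladder epochs $n\ge\theta_l$ with $S_n\ge\underline S-(l+3)y$. Each of these is also a ladder epoch, of depth at most $3y$, of the walk restarted at $\theta_l$. Hence $\E[R_l\mid\F_{\theta_l}]\le h_-(3y)$.

Put $l^*:=\lfloor(\underline S-\min_{i\le j+2y}S_i)/y\rfloor$. An epoch $n$ counted in $R(j,y)$ has $0\le\underline S-S_n<(l^*+3)y$, so $R(j,y)\le\sum_{l=0}^{l^*}R_l$. For $l\ge1$ we have $\{l\le l^*\}=\{\theta_l\le j+2y\}\in\F_{\theta_l}$. Moreover, $yl^*\le s\sum_{\sigma\le i<\sigma+2y}U_i$. Therefore
\[
\E[R(j,y)\mid\F_\sigma]\le h_-(3y)\big(1+\E[l^*\mid\F_\sigma]\big)\le3h_-(y)(1+2s/\lambda),
\]
which is \eqref{Rbound}.

\smallskip
\emph{Step 3: summing over customers.}
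Define the events
\[
\Lambda_y:=\Big\{\max_{1\le m\le2y}\Big(U_0+\delta+\sum_{1\le i<m}\zeta_i\Big)\ge\eps y\Big\},\qquad
\Lambda'_y:=\Big\{\sum_{i<y}\eta_i\le2\eps y\Big\}.
\]
Suppose $\sigma(j,y)<\infty$. By (b) and (c), the event $(\{V_0>\eps y\}\cap\Lambda_y)\cup\Lambda_y'$ occurs for the input shifted by $j$. By (a), $w_j\le2y+s(T_{j+2y}-T_j)$. The shifted input is independent of $\F_j$, while $\{j<\tau_k\}\in\F_j$ and $\E\sum_{j<\tau_k}\ind\{w_j\le x\}=kh_+(x)$. So \eqref{count} and \eqref{Rbound} give
\[
\frac1k\sum_{l=1}^k\Prob(X_{\tau_l}>M)\le C\sum_{y>M/2}(e_y+e'_y),
\]
where
\begin{align*}
e_y&:=h_-(y)\,\Prob(V>\eps y)\,\E[h_+(2y+sT_{2y});\Lambda_y],\\
e'_y&:=h_-(y)\,\Prob(\Lambda'_y)\,\E\, h_+(2y+sT_{2y}).
\end{align*}
Here we used that $V_0$ is independent of $(T_{2y},\ind_{\Lambda_y})$, and that $\Lambda_y'$ is independent of $T_{2y}$. It remains to prove that $\sum_y(e_y+e_y')<\infty$.

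\smallskip
\emph{Step 4: summing over scales.}
The $\eta_i$ are bounded and $2\eps<\E\eta_0$. Hoeffding's inequality and \eqref{subadd} give $e_y'\le Cy^2e^{-cy}$, which is summable.

Let $q(y):=\E(U\wedge y)^2/y$. For $u>0$, the sum of $(u\wedge y)^2/y$ over the powers of two is at most $4u$. In the same way $\sum_yy\ind\{u>\eps y\}\le2u/\eps$. Hence
\begin{equation}\label{dyadic}
\sum_yq(y)\le4\,\E U<\infty,\qquad\sum_yy\,\Prob(V>\eps y)\le2\,\E V/\eps<\infty .
\end{equation}

Outside an event of probability at most $2y\Prob(U>y)\le2q(y)$, we have $U_i=U_i\wedge y$ for all $i<2y$. After this truncation, the partial sums in $\Lambda_y$ have means at most $\E\eta_0$ and variances at most $2y(yq(y)+v^2)\le Cy^2q(y)$. Kolmogorov's inequality now gives $\Prob(\Lambda_y)\le Cq(y)$ for large $y$.

Next let $T':=\sum_{i<2y}(U_i\wedge y)$, so that $\E T'\le2y/\lambda$ and $\Var T'\le2y^2q(y)$. By subadditivity and \eqref{subadd},
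\[
h_+(2y+sT_{2y})\le Ch_+(y)\Big(1+\frac{(T'-\E T')^2}{y^2}\Big)+s\sum_{i<2y}h_+(U_i)\ind\{U_i>y\}.
\]
It follows that
\[
\E[h_+(2y+sT_{2y});\Lambda_y]\le Ch_+(y)q(y)+2sy\,\E[h_+(U);U>y].
\]
Multiply by $h_-(y)\Prob(V>\eps y)$ and apply Lemma~\ref{lem:ladder}, noting that $h_\pm(y)\le Ch_\pm(\eps y)$. For large $y$ this gives
\[
e_y\le Cq(y)+Cy\,\Prob(V>\eps y),
\]
which is summable by \eqref{dyadic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:busy}]
We first show that $\kappa<\infty$, and may assume $s\ge2$. By Lemma~\ref{lem:tight} there is $M>0$ with $\sum_{l=1}^k\Prob(X_{\tau_l}\le M)\ge k/2$ for all $k$. By \eqref{empty} there is an integer $\ell$ with $p:=\Prob(U-V\ge M/\ell)>0$.

A non-empty system removes work at rate at least one, so $X_{n+1}\le(X_n+V_n-U_n)^+$. Thus, given $\F_{\tau_l}$ and on $\{X_{\tau_l}\le M\}$, we have $X_{\tau_l+\ell}=0$ with probability at least $p^\ell$. When this happens, $\tau_l+\ell$ is one of $\tau_{l+1},\ldots,\tau_{l+\ell}$. Hence
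\[
\sum_{l=1}^{k+\ell}\Prob(X_{\tau_l}=0)\ge\frac{p^\ell k}{2\ell}.
\]
The indices $l$ with $X_{\tau_l}=0$ form a possibly terminating renewal process whose steps are distributed as $K$. The elementary renewal theorem yields $\kappa\le2\ell p^{-\ell}$.

\smallskip
(i) We pass from $N$ to $\nu$ by a Wald identity for truncated means; results of this type under regular variation go back to \cite{GM}. Let $g(x):=\E[N\wedge x]$. Then $g(x)\to\infty$, since otherwise Wald's identity would give $\E S_N=0$. As $\{K>l\}\in\F_{\tau_l}$,
\[
\E[\nu\wedge x]=\E\sum_{l<K}\big((\tau_{l+1}-\tau_l)\wedge(x-\tau_l)^+\big)=\E\sum_{l<K}g\big((x-\tau_l)^+\big).
\]
Each term lies between $(g(x)-\tau_l)^+$ and $g(x)$. Dominated convergence gives
\begin{equation}\label{nu}
\E[\nu\wedge x]\sim\kappa g(x).
\end{equation}

Now observe that $s^{-1}\sum_{i<\nu}V_i\le B\le T_\nu$. Let $\Sigma_n$ denote either $s^{-1}\sum_{i<n}V_i$ or $T_n$. Given $\eps>0$, split each step of the centred walk $\Sigma_n-n/\lambda$ into a bounded centred part and a remainder of mean absolute value at most $\eps$. Wald's first and second identities show that
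\[
\E|\Sigma_\tau-\tau/\lambda|\le\eps\,\E\tau+C_\eps\sqrt{\E\tau}
\]
for every bounded stopping time $\tau$. Take $\tau=\nu\wedge\lceil2\lambda x\rceil$. By \eqref{nu} and concavity of $g$, we have $\E\tau=O(g(\lambda x))$, so the left side is $o(g(\lambda x))$.

Furthermore, $(\tau/\lambda)\wedge x=(\nu/\lambda)\wedge x$. Also $\Sigma_\tau\wedge x=\Sigma_\nu\wedge x$ unless $\Sigma_{\lceil2\lambda x\rceil}<x$, which has exponentially small probability because the summands are positive. So for both choices of $\Sigma$ we have $\E[\Sigma_\nu\wedge x]\sim\kappa\lambda^{-1}g(\lambda x)$. This proves (i).

\smallskip
(ii) Let $u_n:=\Prob(N>n)$ and $p_n:=\Prob(S_n>0)$, so that $g(n)=\sum_{k<n}u_k$. The Sparre Andersen identity \cite[Section XII.7]{Feller} states that $\sum_{n\ge0}u_nz^n=\exp\sum_{n\ge1}p_nz^n/n$. Differentiating gives
\[
nu_n=\sum_{k=1}^np_ku_{n-k}.
\]
Since $\liminf p_n>0$ and $g(n)\to\infty$, there is $c_0>0$ with $c_0g(n)\le nu_n\le g(n)$ for large $n$. Then $g(n+1)\ge(1+c_0/n)g(n)$, so $\limsup_ng(\eps n)/g(n)\le\eps^{c_0}$ for $\eps\in(0,1)$. With $m:=n+\lfloor\eps n\rfloor$,
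\[
mu_m\ge nu_n-\sum_{k=1}^n(u_{n-k}-u_{m-k})\ge nu_n-g(m-n).
\]
Consequently
\begin{equation}\label{consistent}
\liminf_{n\to\infty}\frac{u_{n+\lfloor\eps n\rfloor}}{u_n}\ge\frac{1-\eps^{c_0}/c_0}{1+\eps},
\end{equation}
and the right side tends to $1$ as $\eps\downarrow0$.

By (i), the integrals of $\Prob(B>y)$ and $\kappa\Prob(N>\lambda y)$ over $[x,(1+\eps)x]$ differ by $o(g(\lambda x))=o(x\Prob(N>\lambda x))$. The same holds over $[(1-\eps)x,x]$. By monotonicity, up to errors $o(\Prob(N>\lambda x))$,
\[
\kappa\Prob\big(N>(1+\eps)\lambda x\big)\le\Prob(B>x)\le\kappa\Prob\big(N>(1-\eps)\lambda x\big).
\]
Letting $\eps\downarrow0$ and using \eqref{consistent} proves (ii).

\smallskip
(iii) By (i), Karamata's theorem and the monotone density theorem, $\Prob(B>x)$ is regularly varying with index $\rho-1$ if and only if $u_n$ is. By Rogozin's theorem \cite{Rogozin} (see also \cite[Section 8.9]{BGT}), this is equivalent to Spitzer's condition $n^{-1}\sum_{k\le n}p_k\to\rho$. By Doney's theorem \cite{Doney}, Spitzer's condition is equivalent to $p_n\to\rho$.

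\smallskip
(iv) If $\E U^2<\infty$, then \eqref{subadd} gives
\[
\E|S_N|=\int_{[0,\infty)} h_+(dx)\,\E(x+\xi_0)^-\le\E[sU\,h_+(sU)]<\infty .
\]
Wald's identity for the ladder heights then gives $s\,\E I=\kappa\,\E|S_N|<\infty$.

Kac's formula states that $-\E\min_{i\le n}S_i=\sum_{k=1}^n\E S_k^-/k$; see \cite[Chapter VIII]{Asm}. The running minimum changes only at ladder epochs. Taking generating functions of its increments, we get
\[
\sum_{n\ge1}\frac{z^n}n\,\E S_n^-=\frac{\E[|S_N|z^N]}{1-\E z^N},\qquad0<z<1 .
\]
As $z\uparrow1$, the left side is asymptotic to $\Gamma(\beta)\,\E S^-_{\lfloor1/(1-z)\rfloor}$. Since $1-\E z^N=(1-z)\sum_nu_nz^n$ and $u_n$ is monotone, Karamata's Tauberian theorem gives
\[
u_n\sim\frac{\E|S_N|}{\Gamma(\beta)\Gamma(1-\beta)\,\E S_n^-}.
\]
The stated formula follows from (i) and the monotone density theorem.

If both variances are finite, then $\Var\xi_0=s^2(c_a^2+c_s^2)/\lambda^2$. The sequence $S_n/\sqrt n$ is bounded in $L^2$, so the central limit theorem gives $\E S_n^-\sim\sqrt{n\Var\xi_0/(2\pi)}$. Substituting this with $\beta=1/2$ gives \eqref{NPtail}.
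\end{proof}

The constants $\kappa$ and $\E I$ are not explicit in general, but they are for M/M/$s$. There the expected time per cycle with $k\le s$ customers present is $\lambda^{-1}s^k/k!$. Hence
\[
\E I=\frac1{s\lambda}\sum_{k<s}(s-k)\frac{s^k}{k!}=\frac{s^s}{\lambda\,s!},
\qquad\Prob(B>x)\sim\frac{s^s}{s!}\,(\pi\lambda x)^{-1/2}.
\]
Since $|S_N|$ is exponential with mean $s/\lambda$, we also get $\kappa=s^s/s!$.

For an example with infinite variance, assume \eqref{critical} and \eqref{empty}. Let $\E U^2<\infty$, and let $\Prob(V>x)$ be regularly varying with index $-\alpha\in(-2,-1)$. Then $S$ is attracted to a spectrally positive stable law, so $\Prob(S_n>0)\to1-1/\alpha$. The busy period tail therefore has index $-1/\alpha$, whatever the number of servers. If the assumptions on $U$ and $V$ are interchanged, the index is $1/\alpha-1$.

When $\liminf_n\Prob(S_n>0)=0$, we obtain only the integrated relation (i).

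\section{BRAVO}\label{sec:bravo}

We turn to the departure process. Condition \eqref{empty} is not needed in this section. The first theorem gives the exact moment condition for BRAVO.

\begin{theorem}\label{thm:bravo}
Consider the GI/G/$s$ queue under \eqref{critical}. Then $\E D(t)\sim\lambda t$. Moreover, $\Var D(t)=O(t)$ as $t\to\infty$ if and only if $\E U^2,\,\E V^2<\infty$, and in that case
\[
\lim_{t\to\infty}\frac{\Var D(t)}{\E D(t)}=(c_a^2+c_s^2)\Big(1-\frac2\pi\Big).
\]
\end{theorem}

Both directions will be deduced from a more general formula. Let
\[
L(x):=\lambda^2\Var(U\wedge x)+\mu^2\Var(V\wedge x).
\]
This function is continuous and non-decreasing. It is $o(x)$ and tends to $c_a^2+c_s^2\in(0,\infty]$. Let $a(t)$ be the largest solution of $a^2=\lambda tL(a)$. Then $a(t)\to\infty$ and $a(t)=o(t)$.

\begin{theorem}\label{thm:heavy}
Consider the GI/G/$s$ queue under \eqref{critical}. If $L$ is regularly varying with index $\gamma\in[0,1)$, then
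\begin{equation}\label{general}
\Var D(t)\sim\lambda t\Big(\frac{L(t)}{1+\gamma}-\frac2\pi\,L\big(a(t)\big)\Big).
\end{equation}
\end{theorem}

The proofs in \cite{AMNW,NP} combine a diffusion limit with uniform integrability. With infinite variance, uniform integrability can fail, because rare long inter-arrival or service times contribute to the variance but not to the weak limit. We therefore separate these from the rest of the input.

Let $A(u)$ be the number of arrivals in $[0,u]$. Let $\Theta_i$ be the time at which customer $i$ enters service, and let $\tilde A(u):=\#\{i:\Theta_i\le u\}$. Write $J(u)$ for the idle time in $[0,u]$, summed over the servers, and put
\[
Y(u):=\lambda u-D(u).
\]
Fix a horizon $t$ and a level $b\in(0,\infty]$. Put $n:=\lceil2\lambda t\rceil$ and $\Omega_t:=\{T_n>t\}$. The short times $U_i':=U_i\ind\{U_i\le b\}$ and $V_i':=V_i\ind\{V_i\le b\}$ enter through
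\begin{gather*}
M_U(k):=\lambda\sum_{i<k}U_i'-k,\qquad M_V(k):=\mu\sum_{i<k}V_i'-k,\\
F:=1+\max_{k\le n}\big(|M_U(k)|+|M_V(k)|\big),\qquad\Delta:=1+\max_{i<n}(U_i'+V_i').
\end{gather*}
For $i<n$ we have $\lambda U_i'\le 2F$ and $\mu V_i'\le2F$, so $\Delta\le CF$. The long times enter through
\begin{align*}
Z_U(u)&:=\lambda\sum_{i<n}\ind\{U_i>b\}\big(U_i\wedge(u-T_i)^+\big),\\
Z_V(u)&:=\mu\sum_{i<n}\ind\{V_i>b\}\big(V_i\wedge(u-\Theta_i)^+\big).
\end{align*}
Finally, let $\Psi(u):=Z_U(u)-Z_V(u)+M_U(A(u))-M_V(\tilde A(u))$.

\begin{lemma}\label{lem:sandwich}
On $\Omega_t$, for all $u\le t$,
\begin{equation}\label{reflect}
Y(u)=Z_V(u)+M_V(\tilde A(u))+\sup_{u'\le u}\Psi(u')+O(\Delta)
\end{equation}
and
\begin{equation}\label{sandwich}
\max\{Z_U(u),Z_V(u)\}-CF\le Y(u)\le Z_U(u)+Z_V(u)+CF .
\end{equation}
The constants depend only on $\lambda$ and $s$.
\end{lemma}

\begin{proof}
On $\Omega_t$ we have $\tilde A(u)\le A(u)\le n$. The interval $[0,u]$ is covered by long and short inter-arrival times, at most one of which is incomplete. Hence
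\begin{equation}\label{arr}
\lambda u-A(u)=Z_U(u)+M_U(A(u))+O(\Delta).
\end{equation}
The server time $su$ divides into idle time, long services and short services. At most $s$ services are incomplete, and $0\le\tilde A(u)-D(u)\le s$. Hence
\begin{equation}\label{dep}
Y(u)=\mu J(u)+Z_V(u)+M_V(\tilde A(u))+O(\Delta).
\end{equation}
Since $D\le A$ and $J\ge0$, these give the lower bound in \eqref{sandwich}.

Subtracting \eqref{arr} from \eqref{dep} gives $\mu J(u)=\Psi(u)+Q(u)+O(\Delta)$. As $Q\ge0$ and $J$ is non-decreasing, $\mu J(u)\ge\sup_{u'\le u}\Psi(u')-C\Delta$.

For the reverse inequality, note that $J$ is continuous and increases only when $Q<s$. If $J(u)>0$, then $J(u)$ is therefore a limit of values $J(u')$ with $u'\le u$ and $Q(u')<s$. This gives $\mu J(u)\le\sup_{u'\le u}\Psi(u')+C\Delta$. The same bound holds if $J(u)=0$, because $\Psi(0)=O(\Delta)$.

Substituting in \eqref{dep} proves \eqref{reflect}. The upper bound in \eqref{sandwich} follows because the supremum is at most $Z_U(u)+2F$.
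\end{proof}

We record three facts for use in both proofs. First, $\Prob(\Omega_t^c)$ is exponentially small in $t$, and the renewal process $A$ satisfies $\E A(t)^4=O(t^4)$. So
\begin{equation}\label{negl}
\E[t^2+Y(t)^2;\Omega_t^c]\to0 .
\end{equation}

Second, take $b=\infty$. The strong law gives $F=o(t)$ a.s., and $\Omega_t$ occurs for all large $t$. By \eqref{sandwich},
\begin{equation}\label{fluid}
A(t)/t,\quad\tilde A(t)/t,\quad D(t)/t\ \longrightarrow\ \lambda\qquad\text{a.s.}
\end{equation}
Since $D(t)\le n$ on $\Omega_t$, this and \eqref{negl} give $\E D(t)\sim\lambda t$.

Third, for $i<n$ let $F_i$ be the value of $F$ when $V_i'$ is replaced by $0$. Then
\begin{equation}\label{leaveout}
F_i\text{ is independent of }V_i,\qquad F_i\le3F,\qquad F_i=F\text{ on }\{V_i>b\}.
\end{equation}
The same construction applies to $U_i$.

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
\emph{Step 1: choice of the level.}
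Let
\[
G(x):=\Prob(U>x)+\Prob(V>x),\qquad H(x):=\E[U;U>x]+\E[V;V>x],
\]
and
\begin{equation}\label{Lzero}
\begin{split}
L_0(x)&:=\lambda^2\E(U\wedge x)^2+\mu^2\E(V\wedge x)^2\\
&\phantom{:}=\int_0^x2y\big(\lambda^2\Prob(U>y)+\mu^2\Prob(V>y)\big)\,dy .
\end{split}
\end{equation}
Then $L_0-L\to2$. So $L_0$ has the same order as $L$ and is regularly varying with index $\gamma$. We have $x^2G(x)\le C(L_0(x)-L_0(x/2))$ and $H(x)=xG(x)+\int_x^\infty G(y)\,dy$. Since $\gamma<1$, Karamata's theorem gives
\begin{equation}\label{tails}
x^2G(x)+xH(x)=\begin{cases}o(L(x)),&\gamma=0,\\O(L(x)),&\gamma>0.\end{cases}
\end{equation}

We choose $b=b(t)\to\infty$ with $b=o(t)$ so that, writing $r^2:=\lambda tL(b)$,
\begin{equation}\label{level}
tG(b)\to0,\qquad tH(b)=o(r),\qquad b^2G(b)=o(L(t)).
\end{equation}
If $\gamma>0$, take $b=\sqrt{ta(t)}$. Then $L(b)=o(L(t))$. Also $r/b\to0$, because $b/a(t)\to\infty$ and $L(x)/x^2$ is regularly varying with negative index. So \eqref{level} follows from \eqref{tails}.

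If $\gamma=0$, then for each fixed $\eps>0$ the choice $b=\eps a(t)$ satisfies \eqref{level} and $L(b)\sim L(a(t))$. Letting $\eps$ tend to zero slowly enough, we keep these properties and obtain in addition $b=o(r)$.

\smallskip
\emph{Step 2: separating the long times.}
For $k\le n$, the means of $M_U(k)$ and $M_V(k)$ are $O(tH(b))=o(r)$, and their variances are at most $nL_0(b)$. Doob's inequality gives $\E F^2=O(r^2)$. Let $\mathcal H$ be the event that $U_i>b$ or $V_i>b$ for some $i<n$. By \eqref{leaveout} and its analogue for $U_i$,
\begin{equation}\label{FH}
\E[F^2;\mathcal H]\le9nG(b)\,\E F^2=o(r^2).
\end{equation}

The variable $Z:=Z_U(t)+Z_V(t)$ vanishes off $\mathcal H$ and is at most $2\lambda t$. It is a sum of $2n$ non-negative terms, bounded respectively by the independent variables $\lambda U_i\ind\{U_i>b\}$ and $\mu V_i\ind\{V_i>b\}$. The means of these bounds sum to $o(r)$. Hence $\E Z=o(r)$, and the products of distinct terms have total expectation $o(r^2)$. In particular,
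\[
\E\min\{Z_U(t),Z_V(t)\}^2\le\E[Z_U(t)Z_V(t)]=o(r^2).
\]
Put $Y_0:=Y(t)\ind_{\Omega_t\setminus\mathcal H}$. Combining the last bound with \eqref{sandwich}, \eqref{negl} and \eqref{FH}, we get
\begin{equation}\label{split}
\E\big(Y(t)-Y_0-Z\big)^2=o(r^2),\qquad|Y_0|\le CF,\qquad Y_0Z=0 .
\end{equation}

\smallskip
\emph{Step 3: the contribution of the long times.}
Let
\[
\varphi_U(x):=\lambda^2\E[(U\wedge x)^2;U>b],\qquad\varphi_V(x):=\mu^2\E[(V\wedge x)^2;V>b].
\]
Since $V_i$ is independent of $\Theta_i$, the squares of the terms of $Z_V(t)$ have total expectation
\begin{align*}
\E\sum_{i<n}\varphi_V\big((t-\Theta_i)^+\big)&=\int_0^t\E\big[\tilde A(t-x)\wedge n\big]\,d\varphi_V(x)\\
&=\lambda\int_0^t\varphi_V(x)\,dx+o(tL(t)).
\end{align*}
Here we used $\varphi_V(t)\le L_0(t)$ and $\E\sup_{u\le t}|\tilde A(u)\wedge n-\lambda u|=o(t)$. The latter follows from \eqref{fluid} by bounded convergence. The same computation applies to $Z_U(t)$, with $T_i$ and $A$ in place of $\Theta_i$ and $\tilde A$.

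For $x<b$ the sum $\varphi_U(x)+\varphi_V(x)$ is $O(b^2G(b))$. For $x\ge b$ it equals
\[
L_0(x)-L_0(b)+O(b^2G(b))=L(x)-L(b)+o(L(t)),
\]
uniformly in $x$. By Karamata's theorem,
\[
\E Z^2=\frac{\lambda tL(t)}{1+\gamma}-r^2+o(tL(t)).
\]
Now use \eqref{split}, together with $\E Z=o(r)$ and $\E Y_0^2=O(r^2)$. This gives
\begin{equation}\label{almost}
\Var D(t)=\Var Y_0+\frac{\lambda tL(t)}{1+\gamma}-r^2+o(tL(t)).
\end{equation}
If $\gamma>0$, both $r^2$ and $tL(a(t))$ are $o(tL(t))$, and \eqref{general} follows.

\smallskip
\emph{Step 4: the contribution of the short times when $\gamma=0$.}
The limit below is the Brownian functional of \cite{IW}, whose variance was found in \cite{AMNW}. We include the short computation.

By \eqref{tails}, $\lambda^2\Var U_0'+\mu^2\Var V_0'\sim L(b)$. So every sequence $t\to\infty$ has a subsequence along which
\[
\frac{\lambda^2\Var U_0'}{L(b)}\to\sigma_1^2,\qquad\frac{\mu^2\Var V_0'}{L(b)}\to\sigma_2^2,\qquad\sigma_1^2+\sigma_2^2=1 .
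\]
The steps of $M_U$ and $M_V$ are $O(b)=o(r)$, and their accumulated means are $o(r)$. Donsker's theorem for triangular arrays gives
\[
r^{-1}\big(M_U(\lfloor\lambda tu\rfloor),M_V(\lfloor\lambda tu\rfloor)\big)_{u\in[0,2]}\Rightarrow(\sigma_1W_1,\sigma_2W_2),
\]
where $W_1,W_2$ are independent standard Brownian motions. We have $\Prob(\Omega_t\setminus\mathcal H)\to1$ and $\Delta=o(r)$. Thus \eqref{reflect}, \eqref{fluid} and the random time change theorem give
\[
Y_0/r\Rightarrow Y_*:=\sup_{u\le1}\big(\sigma_1W_1(u)-\sigma_2W_2(u)\big)+\sigma_2W_2(1).
\]
Doob's inequality in $L^4$ gives $\E F^4=O(r^4+b^2r^2)=O(r^4)$. Since $|Y_0|\le CF$, we conclude that $\Var Y_0/r^2\to\Var Y_*$.

The processes $W:=\sigma_1W_1-\sigma_2W_2$ and $W':=\sigma_2W_1+\sigma_1W_2$ are independent standard Brownian motions. With $\overline W:=\sup_{u\le1}W(u)$,
\[
Y_*=\overline W-\sigma_2^2W(1)+\sigma_1\sigma_2W'(1).
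\]
Both $\overline W$ and $\overline W-W(1)$ are distributed as $|W(1)|$, so $\E[\overline WW(1)]=1/2$. Hence $\E Y_*=\sqrt{2/\pi}$ and $\E Y_*^2=1-\sigma_2^2+\sigma_2^4+\sigma_1^2\sigma_2^2=1$.

These values do not depend on the subsequence, so $\Var Y_0\sim(1-2/\pi)r^2$. Substitute this in \eqref{almost}. Since $r^2\sim\lambda tL(a(t))$ and $L(a(t))\le L(t)$ for large $t$, we obtain \eqref{general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bravo}]
We have already shown that $\E D(t)\sim\lambda t$. If both second moments are finite, then $L(x)\to c_a^2+c_s^2\in(0,\infty)$, and Theorem~\ref{thm:heavy} with $\gamma=0$ gives the limit.

Conversely, suppose that $\Var D(t)=O(t)$. Since $\E Y(t)=o(t)$, Chebyshev's inequality gives
\begin{equation}\label{cheb}
\Prob\big(Y(t)\ge\mu t/4\big)=O(1/t).
\end{equation}
We bound this probability from below for large $t$.

If $U_j>t$ for some $j\le\lambda t/4$, then $D(t)\le\lambda t/4+1$, and so $Y(t)\ge\mu t/4$. Because $t\Prob(U>t)\to0$, this event has probability at least $ct\,\Prob(U>t)$.

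For the service times, take $b=t$. With probability tending to one, no $U_i$ or $V_i$ with $i<n$ exceeds $t$. So $F/t\to0$ in probability. With $C$ from \eqref{sandwich} and $j\le\lambda t/4$, let
\[
\mathcal E_j:=\Omega_t\cap\{\Theta_j\le t/2\}\cap\{CF_j\le\mu t/4\}\cap\{V_i\le t\text{ for all }i<j\}.
\]
This event is independent of $V_j$. By \eqref{fluid} and \eqref{leaveout}, its probability tends to one uniformly in $j$. The events $\mathcal E_j\cap\{V_j>t\}$ are disjoint. On each of them $Z_V(t)\ge\mu t/2$, so $Y(t)\ge\mu t/4$ by \eqref{sandwich}. Their union has probability at least $ct\,\Prob(V>t)$.

Comparing with \eqref{cheb}, we find $\Prob(U>t)+\Prob(V>t)=O(t^{-2})$. By \eqref{Lzero}, $L_0(2x)-L_0(x)$ is then bounded. Suppose that one of the second moments is infinite. Then the monotone function $L_0$ tends to infinity, so it is slowly varying, and so is $L$. Theorem~\ref{thm:heavy} gives
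\[
\frac{\Var D(t)}t\ge\Big(1-\frac2\pi+o(1)\Big)\lambda L(t)\to\infty ,
\]
a contradiction.
\end{proof}

We close with Pareto tails. Suppose that $x^\alpha\Prob(U>x)\to p_U$ and $x^\alpha\Prob(V>x)\to p_V$, where $p:=\lambda^2p_U+\mu^2p_V\in(0,\infty)$.

If $1<\alpha<2$, then $L(x)\sim2px^{2-\alpha}/(2-\alpha)$. The negative term in \eqref{general} is negligible, and
\[
\Var D(t)\sim\frac{2\lambda p}{(2-\alpha)(3-\alpha)}\,t^{3-\alpha}.
\]

If $\alpha=2$, then $L(x)\sim2p\log x$ and $\log a(t)\sim\frac12\log t$. Exactly half of the usual reduction survives:
\[
\Var D(t)\sim2\lambda p\Big(1-\frac1\pi\Big)\,t\log t .
\]

More generally, if $L(x)\sim c(\log x)^\theta$ with $\theta>0$, then $\Var D(t)\sim(1-2^{1-\theta}/\pi)\,\lambda tL(t)$. Thus every factor strictly between $1-2/\pi$ and $1$ occurs.

\end{document}
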